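# Minimax rates for extremum seeking of dynamical systems with known and unknown settling behaviour

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well a sampled-data controller can minimise the steady-state map of a stable dynamical plant from noisy output measurements. The map has $m$ inputs and is strongly convex with bounded second and third derivatives. The dynamics are constrained only by an envelope $\rho(\tau)$ on the output transient after the input has been held for $\tau$ samples. Provided that $\rho$ decreases to zero and $\sqrt\tau\rho(\tau)$ is nondecreasing and at least one, the minimax estimation error and cumulative steady-state loss are found up to constants independent of the horizon, of $m$ and of $\rho$. They are attained by gradient methods that use $\rho$ and whose inputs converge with probability one. The lower bounds hold under Gaussian noise, even for stable linear dynamics with a smooth output map. Transients of order $\tau^{-1/2}$ leave the rates of static optimisation unchanged, whereas slower power laws do not. For power laws with unknown exponent, the trade-off between the losses on static and on slow plants is determined up to logarithmic factors, and no controller is optimal for both. An example shows that finite-difference stochastic approximation can miss the optimum for every fixed waiting time, contrary to a published theorem.

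**Keywords:** Extremum seeking; Sampled-data control; Stochastic approximation; Minimax rates; Settling time

## 1. Introduction

An extremum seeking controller tunes the input of an unmodelled plant so as to optimise its steady-state output. The measured output differs from the steady-state one by a transient, and the available designs cope with this by acting slowly. Dither-based schemes separate their time scale from that of the plant (Krstić & Wang, 2000; Tan, Nešić, & Mareels, 2006). Sampled-data schemes hold each input for a waiting time before using the output (Khong, Nešić, Tan, & Manzie, 2013; Teel & Popović, 2001). The usual conclusion is that a sufficiently slow controller approaches the optimum.

Khong, Tan, Manzie, and Nešić (2015) add measurement noise to the sampled-data framework. Their plants may be infinite-dimensional, have general attractors and settle arbitrarily slowly. They seek exact convergence by running stochastic approximation (Kiefer & Wolfowitz, 1952; Spall, 1992) with a fixed waiting time. Their theorem for the finite-difference method does not hold as stated (see Proposition 14), because the transient is divided by a vanishing probe amplitude. The problem they raise therefore remains: how should such plants be optimised exactly, and how much do the dynamics cost?

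For static plants the optimal rates are known. Suppose the map has $m$ inputs and is strongly convex with bounded second and third derivatives. After $n\ge m^2$ noisy measurements, the minimax squared error has order $(m^2/n)^{2/3}$. The exponent is due to Polyak and Tsybakov (1990). The dimension dependence follows from the upper bound of Akhavan, Chzhen, Pontil, and Tsybakov (2024) and the lower bounds of Zhang et al. (2026) and Loginov et al. (2026). The minimax cumulative loss has order $m\sqrt n$ (Shamir, 2013).

This paper solves the corresponding problems for dynamical plants with such steady-state maps. Let $\rho(\tau)$ bound the transient after a hold of $\tau$ samples, subject to the regularity conditions in Assumption 2, and put

$$\Psi(\tau):=\min_{b\in\{1,\dots,m\}}\sqrt{m/b}\;\rho(2^{-b}\tau). \tag{1}$$

Theorems 7 and 10 show that, with $\varepsilon$ truncated at one,

- the minimax squared error has order $\varepsilon^2$, where $\varepsilon^{3/2}=\Psi(n/m)$;
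- the minimax cumulative loss has order $n\varepsilon^2$, where $\varepsilon^{3/2}=\Psi(n\varepsilon/m)$.

There are no logarithmic gaps, and the constants do not depend on $n$, $m$ or $\rho$. For $\rho(\tau)=\tau^{-\alpha}$ with $0<\alpha\le1/2$, the loss grows like $n^{(3-2\alpha)/(3+2\alpha)}$.

These rates use knowledge of $\rho$, which a model-free designer often lacks. Theorems 12 and 13 determine the price of not knowing $\alpha$, in both $n$ and $m$, up to logarithmic factors. For fixed $m$, a controller with loss $O(n^\gamma)$ on static plants has worst-case loss at least of order $n^{1-4\alpha\gamma/(3-2\alpha)}$ on plants with exponent $\alpha$. For each $\gamma\in[1/2,1)$, one controller attains the larger of these two orders for all $\alpha$ simultaneously, up to logarithms.

The closest results concern static oracles with errors. Loginov et al. (2026) allow an adversarial error of fixed size, and find its largest tolerable value up to a factor $\min\{\sqrt m,\sqrt{\log 4n}\}$. Filmus, Moran, and Nesterova (2026) study reconstruction from linear queries with such errors. Suvorikova et al. (2026) let accuracy be bought with time and optimise the error bounds of given algorithms. Here the accuracy of each measurement depends on the input history, and the lower bounds cover all adaptive choices of amplitudes and holding times. For exponentially settling plants, Ray, Ratliff, Drusvyatskiy, and Fazel (2022) give stochastic upper bounds, and Yilmaz, Diagne, and Krstić (2024) study exact convergence without noise. Adaptation frontiers for cumulative loss were found for bandits of unknown smoothness by Locatelli and Carpentier (2018) and Hadiji (2019). Techniques borrowed from other work are credited where they are used.

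Sections 2 and 3 introduce the plants and the control framework. Section 4 constructs the optimal controllers and Section 5 proves the lower bounds. Unknown settling rates are treated in Section 6. Section 7 contains examples and Section 8 concludes.

## 2. Dynamical systems

The Euclidean norm is written $|\cdot|$, and $\|X\|:=(E|X|^2)^{1/2}$ for a random vector $X$. Let $\Omega:=\{u\in\mathbb R^m:|u|\le2\}$, and let $\Pi$ be the projection onto the closed unit ball. Constants $0<\mu<M$, $L>0$ and $\sigma>0$ are fixed throughout. Unless stated otherwise, $C$ denotes a positive constant that depends only on these four and may change between occurrences. The relation $\asymp$ means equality up to such constants.

Time is counted in sampling periods. The input $u_k\in\Omega$ is applied during the $k$th period, and $y_k$ is the output at its end.

**Definition 1.** A *plant* is a sequence of Borel maps $(u_1,\dots,u_k)\mapsto y_k$, $k\ge1$, together with a steady-state map $Q:\Omega\to\mathbb R$. It has *settling envelope* $\rho$ if, for all input sequences and all $1\le\tau\le k$,

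$$u_{k-\tau+1}=\dots=u_k\quad\Longrightarrow\quad|y_k-Q(u_k)|\le\rho(\tau). \tag{2}$$

It is *static* if $y_k=Q(u_k)$ always.

**Assumption 2.**

(i) $Q$ is thrice continuously differentiable, $\mu I\le\nabla^2Q\le MI$, and the third derivative has operator norm at most $L$. The minimiser $\theta^*$ satisfies $|\theta^*|\le1$.

(ii) $\rho:[1,\infty)\to(0,\infty)$ is nonincreasing and tends to zero, and $\sqrt\tau\rho(\tau)$ is nondecreasing and at least one. It is extended by $\rho(\tau):=\rho(1)/\sqrt\tau$ for $0<\tau<1$.

Every envelope called $\rho$ below satisfies Assumption 2(ii).

**Definition 3.** $\mathcal P(\rho)$ is the class of plants that satisfy Assumption 2(i) and have settling envelope $\rho$. The subclass $\mathcal W(\rho)$ consists of those obtained by sampling a finite-dimensional system

$$\dot x=Ax+A'u,\qquad y=h(x),$$

from some initial state, with $A$ Hurwitz and $h$ infinitely differentiable.

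Upper bounds will be proved on $\mathcal P(\rho)$ and lower bounds on $\mathcal W(\rho)$. They therefore hold for every class in between.

**Remark 4.** Consider a system satisfying Assumption 2 of Khong et al. (2015), with a sampling period $T$ as in their Lemma 6. Its sampled state is bounded uniformly over all input sequences. Hence (2) holds with a function $\rho_0(\tau)=L_h\beta(\Delta',\tau T)$, where $\beta$ is the $\mathcal{KL}$ bound of the system, $L_h$ is a Lipschitz constant of its output map and $\Delta'$ is a constant. Any nonincreasing $\rho_0$ that tends to zero has a majorant satisfying Assumption 2(ii), namely

$$\rho(\tau)=\tau^{-1/2}\sup_{1\le s\le\tau}\max\{1,\sqrt s\,\rho_0(s)\}.$$

Thus each of those systems belongs to some $\mathcal P(\rho)$, provided its steady-state map satisfies Assumption 2(i). Exponential settling is covered by $\rho(\tau)=K\tau^{-1/2}$ for some $K\ge1$.

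## 3. Sampled-data extremum seeking framework

The controller observes $z_k=y_k+\xi_k$. It chooses $u_k$ as a measurable function of $z_1,\dots,z_{k-1}$ and of its own random choices. After $n$ samples it also reports an estimate $\hat\theta_n\in\Omega$. The noise satisfies

$$E[\xi_k\mid\mathcal F_{k-1}]=0,\qquad E[\xi_k^2\mid\mathcal F_{k-1}]\le\sigma^2, \tag{3}$$

where $\mathcal F_{k-1}$ contains everything up to and including the choice of $u_k$. *Gaussian noise* means independent $N(0,\sigma^2)$ variables. The two performance criteria are

$$\mathcal E_n:=E|\hat\theta_n-\theta^*|^2,\qquad \mathcal R_n:=E\sum_{k=1}^n\bigl(Q(u_k)-Q(\theta^*)\bigr).$$

The loss $\mathcal R_n$ charges every applied input, including probes, at its steady-state value.

By (1) and Assumption 2(ii), $\Psi$ is continuous, nonincreasing and tends to zero. Moreover,

$$\sqrt\tau\,\Psi(\tau)\ \text{ is nondecreasing and at least }\sqrt m. \tag{4}$$

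For $\kappa\in\{0,1\}$ define

$$\varepsilon_\kappa(n):=\max\{\varepsilon\in(0,1]:\ \varepsilon^{3/2}\le\Psi(n\varepsilon^\kappa/m)\}. \tag{5}$$

The inequality in (5) is an equality at $\varepsilon_\kappa(n)$ whenever $\varepsilon_\kappa(n)<1$. The index $\kappa=0$ corresponds to $\mathcal E_n$, and $\kappa=1$ to $\mathcal R_n$.

The next lemma transfers lower bounds from arbitrary plants to smooth differential equations.

**Lemma 5.** *Fix a controller and a horizon $n$, and let the noise be Gaussian. Consider a plant in $\mathcal P(\rho)$ whose map $Q$ extends to an infinitely differentiable function on $\mathbb R^m$. Then $\mathcal W(\rho)$ contains plants with the same $Q$ whose values of $\mathcal E_n$ and $\mathcal R_n$ are arbitrarily close to those of the given plant.*

**Proof.** For $k\le n$, regard $e_k:=y_k-Q(u_k)$ as a function on $\Omega^k$. Let $\tau_k$ be the length of the final constant run of $(u_1,\dots,u_k)$. Condition (2) says that $|e_k|\le r_k:=\rho(\tau_k)$.

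Every point of $\Omega^k$ has a neighbourhood on which $\tau_k$ is no larger. So $r_k$ is positive and lower semicontinuous, and is the increasing limit of continuous functions $r_k^{(i)}$ with $0<r_k^{(i)}<r_k$. Approximate $e_k$ by a continuous function in mean square under the closed-loop law of $(u_1,\dots,u_k)$. Clip this function to $[-r_k^{(i)},r_k^{(i)}]$ with $i$ large. Then approximate the result uniformly by a polynomial, with error below $\min(r_k-r_k^{(i)})>0$. This gives polynomials $\tilde e_k$ with $|\tilde e_k|\le r_k$ on $\Omega^k$ and $E(e_k-\tilde e_k)^2$ arbitrarily small. Put $\tilde y_k:=Q(u_k)+\tilde e_k$.

Consider the linear system

$$\dot x_0=-x_0,\quad x_0(0)=1;\qquad \dot x_i=i\Lambda(u-x_i),\quad x_i(0)=0,\quad i=1,\dots,n.$$

With $p:=\mathrm e^{-\Lambda}$, one has $x_i(k)=(1-p^i)\sum_{l\le k}p^{i(k-l)}u_l$. For $k\le n$ this is a Vandermonde system, so $(u_1,\dots,u_k)=V_kx(k)$ for a linear map $V_k$. Choose smooth functions $\psi_k$ that equal one at $\mathrm e^{-k}$ and vanish at zero and at all other integer powers of $\mathrm e$. Set

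$$h(x):=Q(x_1)+\sum_{k=1}^n\psi_k(x_0)\bigl(\tilde y_k(V_kx)-Q(x_1)\bigr).$$

The steady-state map is $Q$, and the output at time $k\le n$ is $\tilde y_k$. For $k>n$ the output is $Q(x_1(k))$. Since $x_1\in\Omega$ and $|\nabla Q|\le3M$ on $\Omega$, the transient is then at most $12M\mathrm e^{-\Lambda\tau_k}$. For large $\Lambda$ this is at most $\tau_k^{-1/2}\le\rho(\tau_k)$. The new plant therefore lies in $\mathcal W(\rho)$.

By the chain rule, the Kullback–Leibler divergence between the two closed-loop laws up to time $n$ is $\sum_{k\le n}E(e_k-\tilde e_k)^2/(2\sigma^2)$. Both criteria are expectations of bounded variables, so Pinsker's inequality completes the proof. □

## 4. Gradient descent with block differences

### 4.1. Gradient estimation

Fix $|\theta|\le1$, an amplitude $c\in(0,1]$ and an integer $H\ge1$, and write $g:=\nabla Q(\theta)$. To *probe* a unit vector $\zeta$, hold $\theta+c\zeta$ for $2H$ samples and then $\theta-c\zeta$ for $2H$ samples. Average the last $H$ measurements of each hold, and let $D(\zeta)$ be the difference of the averages divided by $2c$. Then

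$$D(\zeta)=\langle g,\zeta\rangle+r(\zeta)+t(\zeta)+\bar\xi(\zeta), \tag{6}$$

where

$$r(\zeta):=\frac{Q(\theta+c\zeta)-Q(\theta-c\zeta)}{2c}-\langle g,\zeta\rangle,\qquad |t(\zeta)|\le\frac{\rho(H)}c,\qquad E\bar\xi(\zeta)^2\le\frac{\sigma^2}{2Hc^2}.$$

Here $t$ is the transient and $\bar\xi$ is the noise. All bounds in this subsection hold conditionally on the history preceding the probes.

The function $r$ is odd. Its gradient is $\frac12(\nabla Q(\theta+c\zeta)+\nabla Q(\theta-c\zeta))-g$, which has norm at most $Lc^2/2$ on the unit ball. Lévy's inequality states that a 1-Lipschitz function on the unit sphere with median zero exceeds $s$ in modulus with probability at most $4\mathrm e^{-ms^2/2}$ (Matoušek, 2002, Ch. 14). Let $\zeta_1,\dots,\zeta_N$ each be uniform on the sphere, with any joint law. A union bound and integration give

$$E\max_{i\le N}r(\zeta_i)^2\le\frac{L^2c^4(1+\ln4N)}{2m}. \tag{7}$$

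The estimator below trades holding time for a larger number of directions. It combines random frames, as in Loginov et al. (2026), with the blockwise nets used to approximate Euclidean balls by polytopes (Kochol, 1994).

Given $b\in\{1,\dots,m\}$ and $\tau\ge2^{b-1}$, the *experiment* with parameters $(\theta,c,\tau,b)$ is as follows.

1. Put $d:=\lceil b/5\rceil$ and $H:=\lceil2^{-b/2}\tau\rceil$.
2. Split $\mathbb R^m$ into $\lceil m/d\rceil$ coordinate subspaces of dimension at most $d$. In the unit sphere of each, fix a $1/2$-net with at most $5^d$ points. Apply one uniformly random orthogonal matrix to obtain subspaces $S_i$ and nets $\mathcal N_i$.
3. Probe every point of every net.
4. Let $\hat g_i$ be the least-norm minimiser of $\max_{\zeta\in\mathcal N_i}|D(\zeta)-\langle x,\zeta\rangle|$ over $x\in S_i$. Return $\hat g:=\sum_i\hat g_i$.

For $b=1$ this amounts to finite differences in a random orthonormal basis.

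**Lemma 6.** *The experiment uses at most $600m\tau$ samples. For every plant in $\mathcal P(\rho)$,*

$$\|\hat g-g\|\le C\Bigl(c^2+\frac{\sqrt{m/b}\,\rho(2^{-b}\tau)}c\Bigr).$$

**Proof.** There are at most $2m/d\le10m/b$ subspaces, and $5^d\le5\cdot2^{b/2}$. So there are at most $50(m/b)2^{b/2}$ probes. Each takes $4H\le12\cdot2^{-b/2}\tau$ samples, which gives the first claim.

Let $g_i$ be the projection of $g$ onto $S_i$. Every $x\in S_i$ satisfies $|x|\le2\max_{\zeta\in\mathcal N_i}|\langle x,\zeta\rangle|$. Since $\hat g_i$ fits the data at least as well as $g_i$,

$$|\hat g_i-g_i|\le4\max_{\zeta\in\mathcal N_i}|D(\zeta)-\langle g,\zeta\rangle|.$$

Square this inequality, sum over $i$ and use (6). By (7), the terms $r$ contribute at most $C(m/d)c^4d/m=Cc^4$ in expectation. The transients contribute at most $C(m/b)\rho(H)^2/c^2$, and $H\ge2^{-b}\tau$. For the noise, bound each maximum of squares by the sum. Its contribution is at most

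$$C\,\frac mb\,\frac{2^{b/2}}{Hc^2}\le C\,\frac mb\,\frac{2^b}{\tau c^2}\le C\,\frac mb\,\frac{\rho(2^{-b}\tau)^2}{c^2},$$

because $\rho(s)^2\ge1/s$ for all $s>0$. □

### 4.2. The controller

Put $q:=1-\mu/M$, $\lambda:=(1+q)/2$ and $\delta_j:=\lambda^j$. Let $\tau_j$ be the least solution of $\Psi(\tau_j)=\delta_j^{3/2}$. By (4), $\tau_j\ge1$.

Let $b_j$ be the least minimiser in (1) for $\tau=\tau_j$. Then $\tau_j\ge2^{b_j-1}$. Indeed, for $2^b\ge\tau_j$ the terms in (1) are proportional to $\sqrt{2^b/b}$, which is nondecreasing on the positive integers.

The controller $\Sigma_\kappa$ starts at $\theta_0=0$. In iteration $j$ it first holds $\theta_j$ for $\lceil n_j\rceil$ samples, where $n_j:=m\tau_j\delta_j^{-\kappa}$. It then performs the experiment $(\theta_j,\sqrt{\delta_j},\tau_j,b_j)$ and sets

$$\theta_{j+1}:=\Pi(\theta_j-\hat g/M).$$

Throughout iteration $j$ it reports the estimate $\theta_j$. It does not need to know the horizon.

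**Theorem 7.** *Let the plant belong to $\mathcal P(\rho)$ and let the noise satisfy (3). Under either $\Sigma_0$ or $\Sigma_1$, $u_k\to\theta^*$ with probability one. Moreover, for all $n\ge1$,*

$$\mathcal E_n\le C\varepsilon_0(n)^2\ \text{ under }\Sigma_0,\qquad \mathcal R_n\le Cn\,\varepsilon_1(n)^2\ \text{ under }\Sigma_1.$$

**Proof.** The map $\theta\mapsto\theta-\nabla Q(\theta)/M$ is $q$-Lipschitz and fixes $\theta^*$. Lemma 6 therefore gives

$$\|\theta_{j+1}-\theta^*\|\le q\|\theta_j-\theta^*\|+C\delta_j.$$

Since $q<\lambda$, it follows that $\|\theta_j-\theta^*\|\le C\delta_j$. Thus $\sum_j|\theta_j-\theta^*|^2$ is finite almost surely. The probe amplitudes tend to zero, so $u_k\to\theta^*$ almost surely.

By (4), $\delta_j^3\tau_j=\tau_j\Psi(\tau_j)^2$ is nondecreasing in $j$. Hence both $n_j$ and $n_j\delta_j^2$ grow by a factor of at least $1/\lambda$ per iteration. The length of iteration $j$ is deterministic and lies between $n_j$ and $602n_j$. If sample $n$ belongs to iteration $j$, then $n\le Cn_j$, and (4) gives

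$$\delta_j^{3/2}=\Psi(\tau_j)\le C\,\Psi(n\delta_j^\kappa/m).$$

If $\delta_j>\varepsilon_\kappa(n)$, the right-hand side is at most $C\varepsilon_\kappa(n)^{3/2}$ by (5). In either case $\delta_j\le C\varepsilon_\kappa(n)$. For $\kappa=0$ this proves the bound on $\mathcal E_n$.

Now let $\kappa=1$. An input within distance $c$ of $\theta_i$ costs at most $M(|\theta_i-\theta^*|^2+c^2)$. A complete iteration $i$ therefore has expected loss at most

$$C(n_i\delta_i^2+m\tau_i\delta_i)=2Cn_i\delta_i^2.$$

For $j\ge1$, the iterations preceding $j$ cost at most $Cn_{j-1}\delta_{j-1}^2\le Cn\delta_j^2$ in total. The initial hold of iteration $j$ costs at most $Cn\delta_j^2$ up to time $n$. Its experiment has begun only if $n\ge n_j$, and then it also costs at most $Cn\delta_j^2$. Thus $\mathcal R_n\le Cn\varepsilon_1(n)^2$. □

## 5. Lower bounds

A random direction can be hidden behind small errors by concentration of measure; see Risteski and Li (2016). That argument is insufficient here. A controller can learn part of the direction from a few long holds, and then use short holds along the part it has learnt.

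The plant below prevents this by remembering what it has disclosed. It answers from an internal approximation of the direction, and corrects the approximation only after a large error. The correction is the projection of Kaczmarz (1937). Updating only after large errors, and counting the possible update patterns, are ideas from private and adaptive data analysis (Dwork et al., 2015; Hardt & Rothblum, 2010). Here the error thresholds follow a dyadic clock that advances with the probing effort.

### 5.1. A family of plants

Fix $\varepsilon\in(0,1]$, $W>0$ and $a>0$, and put $\bar\mu:=(\mu+M)/2$. Let $\chi:\mathbb R\to[0,1]$ be a fixed smooth function that equals one on $(-\infty,1/4]$ and zero on $[1,\infty)$. For $v\in\mathbb R^m$ define

$$\phi(u):=u\,\chi(|u|^2/\varepsilon),\qquad Q_v(u):=\tfrac12\bar\mu|u|^2-\bar\mu a\varepsilon\langle v,\phi(u)\rangle.$$

These maps have the form used for the static problem by Zhang et al. (2026). Note that $|\phi(u)|\le\min\{|u|,\sqrt\varepsilon\}$.

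Call the positive multiples of $2^{-m}$ *check points*. The *level* $l(p)$ of a check point $p$ is the least integer $l\ge0$ for which $2^lp$ is an integer. The plant $P_v$ stores a vector $w$, initially zero, and the clock

$$s_k:=\frac1W\sum_{i\le k}|\phi(u_i)|^2.$$

At step $k$ it processes the check points in $(s_{k-1},s_k]$ in increasing order. If there are any, let $\zeta:=\phi(u_k)/|\phi(u_k)|$. The point $p$ *fires* if

$$|\langle v-w,\zeta\rangle|\ge4\sqrt{l(p)/m}, \tag{8}$$

in which case $w$ is replaced by $w+\langle v-w,\zeta\rangle\zeta$. The output is then $y_k:=Q_w(u_k)$.

A firing reduces $|v-w|^2$ by $\langle v-w,\zeta\rangle^2$. Therefore, at all times,

$$|v-w|\le|v|,\qquad \sum_{p\text{ fired}}l(p)\le\frac{m|v|^2}{16}. \tag{9}$$

**Lemma 8.** *There is an $a_0\in(0,1/5]$, depending only on $\mu$, $M$ and $L$, with the following property. Suppose that $\Psi(W/\varepsilon)\ge\vartheta\varepsilon^{3/2}$ for some $\vartheta\in(0,1]$, and let $a=a_0\vartheta$. Then for $|v|\le2$ the plant $P_v$ belongs to $\mathcal P(\rho)$, with steady-state map $Q_v$ and minimiser $a\varepsilon v$.*

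**Proof.** By the chain and product rules, the second and third derivatives of $x\mapsto\langle v,x\rangle\chi(|x|^2)$ have operator norms at most $C_\chi|v|$, with $C_\chi$ independent of $m$. After rescaling by $\sqrt\varepsilon$, the corresponding derivatives of the second term of $Q_v$ are bounded by $2C_\chi\bar\mu a$. Choose $a_0\le\min\{1/5,1/(6\bar\mu)\}$ such that

$$2C_\chi\bar\mu a_0\le\min\{(M-\mu)/2,\,L\}.$$

Since $|a\varepsilon v|<\sqrt\varepsilon/2$, $\phi$ is the identity near $a\varepsilon v$, and this point is stationary. So Assumption 2(i) holds.

Suppose that $u$ has been held for $\tau$ samples, and let $r:=|\phi(u)|$. If $r=0$ there is no transient. Otherwise the transient has modulus $\bar\mu a\varepsilon r|\langle v-w,\zeta\rangle|$, and the clock has advanced by $\Delta:=\tau r^2/W$ during the hold. Within the hold, $\langle v-w,\zeta\rangle$ can change only by becoming zero. If $\Delta\ge1$, an integer check point has fired, so the transient is zero.

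If $\Delta<1$, put $l:=\min\{m,\lceil\log_2(1/\Delta)\rceil\}\ge1$. Then

$$|\langle v-w,\zeta\rangle|\le4\sqrt{l/m}.$$

For $l=m$ this follows from (9). For $l<m$ it follows from $\Delta\ge2^{-l}$, since a check point of level at most $l$ has been processed during the hold.

On the other hand, $\Delta<2^{1-l}$, so $\tau<(2^{-l}W/\varepsilon)(2\varepsilon/r^2)$. The second factor exceeds one. Assumption 2(ii) and (1) give

$$\rho(\tau)\ge\frac r{\sqrt{2\varepsilon}}\,\rho(2^{-l}W/\varepsilon)\ge\frac r{\sqrt{2\varepsilon}}\sqrt{\frac lm}\,\Psi(W/\varepsilon)\ge\frac{\vartheta\varepsilon r}{\sqrt2}\sqrt{\frac lm}.$$

As $4\bar\mu a\le\vartheta/\sqrt2$, condition (2) follows. □

### 5.2. Information available to the controller

**Lemma 9.** *Let $\eta:=1/128$. Let the noise be Gaussian, and let $v\sim N(0,I/m)$ be independent of the noise and of the controller's randomisation. For any controller acting on $P_v$, and any estimate $\hat v$ that it forms after $n$ samples,*

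$$\Pr\{|v|\le2,\ s_n\le m/4,\ |\hat v-v|\le\eta\}\le1/4.$$

**Proof.** Call a set $F$ of check points in $(0,m/4]$ a *pattern* if it contains all integers in that interval and $\sum_{p\in F}l(p)\le m/4$. A pattern has at most $m/2$ elements. By (8) and (9), the fired points form a pattern whenever $|v|\le2$ and $s_n\le m/4$.

The interval contains at most $2^lm/4$ points of level $l$. Weighting each pattern by $4^{-\sum_{p\in F} l(p)}$ shows that the number of patterns is at most

$$4^{m/4}\prod_{\substack{p\le m/4\\ l(p)\ge1}}\bigl(1+4^{-l(p)}\bigr)\le4^{m/4}\exp\Bigl(\frac m4\sum_{l\ge1}2^{-l}\Bigr)=(4\mathrm e)^{m/4}.$$

For a fixed pattern $F$, consider the modified plant that ignores (8) and fires exactly at the points of $F$. Let $\hat v_F$ be the estimate obtained on this plant with the same noise and randomisation, and condition on these two.

The modified run depends on $v$ only through at most $m/2$ inner products $\langle v,\zeta\rangle$. Each direction $\zeta$ is determined by the preceding inner products. By successive conditioning, given all these inner products, the component of $v$ orthogonal to the directions is centred Gaussian with covariance $I/m$. It lies in a subspace of dimension at least $m/2$. Hence, for $t>0$,

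$$E\exp(-tm|\hat v_F-v|^2)\le(1+2t)^{-m/4}.$$

Markov's inequality with $t=1/(4\eta^2)$ gives $\Pr\{|\hat v_F-v|\le\eta\}\le(2\mathrm e\eta^2)^{m/4}$.

On the event in the statement, the true run coincides with the modified run for its own pattern. By a union bound, the event has probability at most $(8\mathrm e^2\eta^2)^{m/4}\le4^{-m}$. □

**Theorem 10.** *Under Gaussian noise, every controller satisfies, for all $m,n\ge1$,*

$$\sup_{\mathcal W(\rho)}\mathcal E_n\ge C^{-1}\varepsilon_0(n)^2,\qquad \sup_{\mathcal W(\rho)}\mathcal R_n\ge C^{-1}n\,\varepsilon_1(n)^2.$$

*Consequently, on both $\mathcal W(\rho)$ and $\mathcal P(\rho)$, the minimax error has order $\varepsilon_0(n)^2$ and the minimax loss has order $n\varepsilon_1(n)^2$.*

**Proof.** Fix $\kappa$, and take $\varepsilon:=\varepsilon_\kappa(n)$ and $W:=4n\varepsilon^{1+\kappa}/m$. By (4) and (5), $\Psi(W/\varepsilon)\ge\varepsilon^{3/2}/2$. So Lemma 8 applies with $a=a_0/2$.

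Markov's inequality gives $\Pr\{|v|>2\}\le1/4$. By Lemma 9, for any estimate $\hat v$ there is therefore a fixed $v$ with $|v|\le2$ such that, on $P_v$,

$$\Pr\{s_n>m/4\ \text{ or }\ |\hat v-v|>\eta\}\ge1/2. \tag{10}$$

For $\kappa=0$ one always has $s_n\le n\varepsilon/W=m/4$. Taking $\hat v:=\hat\theta_n/(a\varepsilon)$ in (10) gives $\mathcal E_n\ge(\eta a\varepsilon)^2/2$.

For $\kappa=1$ take $\hat v:=(na\varepsilon)^{-1}\sum_{k\le n}u_k$. Suppose that

$$\sum_{k\le n}|u_k-\theta^*|^2\le n(\eta a\varepsilon)^2. \tag{11}$$

Then $|\hat v-v|\le\eta$ by Jensen's inequality. Also $\sum_{k\le n}|u_k|^2\le n((2+\eta)a\varepsilon)^2\le n\varepsilon^2$, so $s_n\le m/4$. By (10), inequality (11) fails with probability at least $1/2$. Strong convexity now gives $\mathcal R_n\ge\mu n(\eta a\varepsilon)^2/4$.

Lemma 5 transfers both bounds to $\mathcal W(\rho)$. The last assertion follows from Theorem 7. □

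For $K\ge1$ and $\alpha\in(0,1/2]$, let $\rho_\alpha$ denote the envelope equal to $K\tau^{-\alpha}$ for $\tau\ge1$.

**Corollary 11.** *Under Gaussian noise, the minimax error and loss on $\mathcal P(\rho_\alpha)$ have the respective orders*

$$\min\Bigl\{1,\frac{m^{1+2\alpha}}{n^{2\alpha}}\Bigr\}^{2/3}\qquad\text{and}\qquad n\min\Bigl\{1,\frac{m^{1+2\alpha}}{n^{2\alpha}}\Bigr\}^{2/(3+2\alpha)},$$

*with constants that may also depend on $K$ and $\alpha$.*

**Proof.** Since $\rho_\alpha(\tau)\ge\tau^{-\alpha}$ for all $\tau>0$ and $4^{\alpha b}\ge\alpha b$,

$$\Psi(\tau)\ge\sqrt{\alpha m}\,\tau^{-\alpha}. \tag{12}$$

Taking $b=1$ gives $\Psi(\tau)\le K\sqrt{2m}\,\tau^{-\alpha}$ for $\tau\ge1$. By (4), $\Psi(\tau)\ge1$ for $\tau\le1$. Substitution in (5) gives the result. □

At $\alpha=1/2$ and $n\ge m^2$, these are the static rates $(m^2/n)^{2/3}$ and $m\sqrt n$. Every smaller $\alpha$ gives strictly worse exponents of $n$.

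## 6. Unknown settling rates

This section considers the envelopes $\rho_\alpha$ when $\alpha$ and $K$ are unknown. Define

$$\omega(n):=\Bigl(\frac{m^{1+2\alpha}}{n^{2\alpha}}\Bigr)^{1/(3+2\alpha)},\qquad \tilde\omega(B):=\Bigl(\frac m{B^{2\alpha}}\Bigr)^{1/(3-2\alpha)}.$$

By Corollary 11, the minimax loss for a known envelope has order $n\min\{1,\omega(n)^2\}$. The quantity $\tilde\omega(B)$ is the displacement of the optimum that a transient can conceal from probes of total cost $B$.

### 6.1. The price of adaptation

**Theorem 12.** *Let the noise be Gaussian and $B>0$. Suppose a controller has $\mathcal R_n\le B$ on the static plant $y_k=\bar\mu|u_k|^2/2$. Then, for all $\alpha\in(0,1/2]$ and $K\ge1$,*

$$\sup_{\mathcal W(\rho_\alpha)}\mathcal R_n\ge C^{-1}n\min\{1,\tilde\omega(B)^2\},$$

*where $C$ may also depend on $\alpha$.*

**Proof.** Take $\varepsilon:=\min\{1,\tilde\omega(B)\}$ and $W:=32B/\bar\mu$. By (12), Lemma 8 applies with $\vartheta:=\min\{1,\sqrt\alpha(\bar\mu/32)^\alpha\}$.

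Run the controller on the static plant, and draw $v\sim N(0,I/m)$ independently. From the inputs of this run, compute $s_n$, the directions at the check points, and $\hat v:=(na\varepsilon)^{-1}\sum_{k\le n}u_k$. Consider four events.

- The event $|v|>2$ has probability at most $1/4$.
- The event $s_n>1/2$ has probability at most $1/8$, since $Es_n\le2B/(\bar\mu W)=1/16$.
- The event that (8) holds with $w=0$ at some visited check point in $(0,1/2]$ has probability at most $\sum_{l\ge1}2^l\mathrm e^{-8l}<1/8$, by the Gaussian tail bound.
- The event $|\hat v-v|\le\eta$ has probability at most $(\mathrm e\eta^2)^{m/2}<1/8$. This is the calculation of Lemma 9 with all $m$ dimensions unobserved and $t=1/(2\eta^2)$.

With probability at least $3/8$, none of them occurs. Then the run on $P_v$ with the same noise and randomisation has no firing and coincides with the static run. Moreover, (11) fails. Averaging over $v$ yields a $v$ with $|v|\le2$ and $\mathcal R_n\ge3\mu n(\eta a\varepsilon)^2/16$. Lemma 5 completes the proof. □

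### 6.2. An adaptive controller

The norm of the gradient can be estimated from logarithmically many directions. The controller below spends a prescribed budget on this cheaper task. It measures the full gradient only when the detected loss justifies the cost.

For a uniformly random $\zeta$, (6) and (7) give the first bound below. Lemma 6 with $b=1$ gives the second, since $\rho(\tau/2)\le\sqrt2\rho(\tau)$:

$$\begin{aligned}\sqrt m\,\|D(\zeta)-\langle g,\zeta\rangle\|&\le C_0\bigl(c^2+\sqrt m\rho(H)/c\bigr),\\ \|\hat g-g\|&\le C_0\bigl(c^2+\sqrt m\rho(\tau)/c\bigr).\end{aligned} \tag{13}$$

Here $C_0\ge1$ does not depend on $m$ or $\rho$. Put $\nu:=(\lambda-q)/(16C_0)$ and $C_1:=24+4M$.

Fix $\gamma\in[1/2,1)$ and start at $\theta_0=0$. In stage $j$, let $N:=\lambda^{-j/2}$ and $B:=mN^\gamma$, and let $J$ be the least odd integer exceeding $24\ln(2N)$. The *scales* of the stage are the powers of two in $[JB/N,1]$; there may be none. The stage has three steps.

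1. Hold $\theta_j$ for $\lceil N\rceil$ samples.
2. For each scale $\delta$, probe $J$ independent uniform directions at $\theta_j$, with $c=\sqrt{\nu\delta}$ and $H=\lceil B/\delta\rceil$. Let $G_\delta$ be the median of the values $\sqrt m|D(\zeta)|$. Let $\hat\delta$ be the largest scale with $G_\delta\ge\delta$, or zero if there is none.
3. If $\hat\delta=0$, set $\theta_{j+1}:=\theta_j$. Otherwise perform the experiment $(\theta_j,(\nu\hat\delta)^{1/2},N\hat\delta/m,1)$. Project its result onto the ball of radius $C_1\hat\delta$ to obtain $\tilde g$, and set $\theta_{j+1}:=\Pi(\theta_j-\tilde g/M)$.

The experiment is well defined because $N\hat\delta/m\ge JB/m\ge1$.

**Theorem 13.** *Let the noise satisfy (3), and put $B_n:=mn^\gamma$. For all $\alpha\in(0,1/2]$, $K\ge1$ and $n\ge1$, and every plant in $\mathcal P(\rho_\alpha)$, this controller satisfies*

$$\mathcal R_n\le C\Bigl(B_n\ln^2(2n)+n\min\{1,\omega(n)^2\}+n\min\{1,\tilde\omega(B_n)^2\}\Bigr),$$

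*where $C$ may also depend on $K$ and $\gamma$. On static plants satisfying Assumption 2(i), $\mathcal R_n\le CB_n\ln^2(2n)$.*

**Proof.** Condition on the history before stage $j$. Write $g:=\nabla Q(\theta_j)$, so that $|g|\le2M$, and put

$$\delta_j^*:=\max\{JB/N,\ K\nu^{-3/2}\tilde\omega(B),\ K\nu^{-3/2}\omega(N)\}.$$

At a scale $\delta\ge\delta_j^*$, the transient terms in (13) are respectively at most

$$\frac{K\delta}{\sqrt\nu}\Bigl(\frac{\tilde\omega(B)}\delta\Bigr)^{3/2-\alpha}\qquad\text{and}\qquad\frac{K\delta}{\sqrt\nu}\Bigl(\frac{\omega(N)}\delta\Bigr)^{3/2+\alpha}.$$

Both exponents are at least one, so both terms are at most $\nu\delta$. At such scales, both bounds in (13) are therefore at most $2C_0\nu\delta$.

*The tests.* Let $\zeta^{(1)}$ be the first coordinate of a uniform direction, and put $Z:=\sqrt m|\zeta^{(1)}|$. Since $EZ^2=1$, one has $\Pr\{Z>4\}\le1/16$. Also $\Pr\{Z<1/8\}\le1/8$: for $m=1$, $Z=1$, and for $m\ge2$ the density of $Z$ is at most one on $[0,1/8]$. By Chebyshev's inequality, $\sqrt m|D(\zeta)-\langle g,\zeta\rangle|$ exceeds $\delta/2$ with probability at most $1/16$. Hence each probe at a scale $\delta\ge\delta_j^*$ satisfies

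$$|g|/8-\delta/2\le\sqrt m|D(\zeta)|\le4|g|+\delta/2$$

with probability at least $3/4$, conditionally on all earlier probes.

By the Azuma–Hoeffding inequality, $G_\delta$ satisfies the same bounds except with probability $\mathrm e^{-J/8}$. There are at most $2N$ scales. So, outside an event of probability at most $N^{-2}$, all scales $\delta\ge\delta_j^*$ satisfy

$$\delta\le|g|/12\ \Longrightarrow\ G_\delta\ge\delta\ \Longrightarrow\ \delta\le8|g|. \tag{14}$$

In particular, $\hat\delta\le\max\{8|g|,\delta_j^*\}$.

*The update.* Suppose (14) holds and $|g|\ge C_1\delta_j^*$. Then the interval $[|g|/C_1,2|g|/C_1]$ contains a scale, which passes its test. So $\delta_j^*\le|g|/C_1\le\hat\delta\le8|g|$. The ball in Step 3 contains $g$, and the projection cannot increase the error. Conditionally on the tests,

$$\|\tilde g-g\|\le16C_0\nu|g|\le(\lambda-q)M|\theta_j-\theta^*|,$$

and hence $\|\theta_{j+1}-\theta^*\|\le\lambda|\theta_j-\theta^*|$.

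If (14) holds and $|g|<C_1\delta_j^*$, then $|\theta_{j+1}-\theta^*|\le|g|/\mu+C_1\hat\delta/M\le C\delta_j^*$. If (14) fails, this distance is still at most two. Since $1/N\le\delta_j^*$, taking expectations gives

$$E|\theta_{j+1}-\theta^*|^2\le\lambda^2E|\theta_j-\theta^*|^2+C(\delta_j^*)^2.$$

The product $N\delta_j^*$ is nondecreasing in $j$, so $(\delta_j^*)^2\le\lambda^{-1}(\delta_{j+1}^*)^2$. Also $\delta_0^*\ge1$. Induction yields

$$E|\theta_j-\theta^*|^2\le C\min\{1,\delta_j^*\}^2.$$

By (14) and $\hat\delta\le1$, the same bound holds for $E\hat\delta^2$.

*The loss.* Step 2 takes at most $\sum_\delta8JB/\delta\le16N$ samples, and Step 3 takes at most $600N\hat\delta$. The squared probe amplitudes sum to at most $CB\ln^2(2N)$ in Step 2 and $CN\hat\delta^2$ in Step 3. Since $N\min\{1,JB/N\}^2\le JB$, the expected loss of the stage is at most

$$C\Bigl(B\ln^2(2N)+N\min\{1,\omega(N)^2\}+N\min\{1,\tilde\omega(B)^2\}\Bigr).$$

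Each of the three terms is nondecreasing in $N$ after division by $N^{1-\gamma}$, so each grows geometrically with $j$. By Step 1, only stages with $N\le n/\sqrt\lambda$ can begin within the first $n$ samples. Summation proves the main bound.

For static plants take $\alpha=1/2$ and $K=1$. The last two terms are then at most $m\sqrt n$ and $n^{1-\gamma}$, both of which are at most $B_n$. □

Among controllers with loss of order $B_n$ on static plants, the second term in Theorem 13 is unavoidable by Theorem 10, and the third by Theorem 12. For fixed $m$, the resulting loss exponent on $\mathcal P(\rho_\alpha)$ is

$$\max\Bigl\{\gamma,\ 1-\frac{4\alpha\gamma}{3-2\alpha}\Bigr\}. \tag{15}$$

It equals the minimax exponent only when $\gamma=(3-2\alpha)/(3+2\alpha)$. In particular, a controller with loss $O(\sqrt n)$ on static plants is suboptimal by a power of $n$ for every $\alpha<1/2$.

## 7. Examples

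Table 1 evaluates Corollary 11 and (15) for fixed $m$. A transient of order $\tau^{-1/4}$ is produced, for example, by $\dot x=-(x-u)^5$.

**Table 1.** Worst-case orders on $\mathcal P(\rho_\alpha)$. The last column is for $\gamma=1/2$ and omits logarithms.

| $\alpha$ | Squared error | Loss, $\alpha$ known | Loss, $\alpha$ unknown |
|---|---|---|---|
| $1/2$ | $n^{-2/3}$ | $n^{1/2}$ | $n^{1/2}$ |
| $1/3$ | $n^{-4/9}$ | $n^{7/11}$ | $n^{5/7}$ |
| $1/4$ | $n^{-1/3}$ | $n^{5/7}$ | $n^{4/5}$ |

For power laws, $b=1$ is optimal in (1) up to a constant. This fails for slower envelopes such as $\rho(\tau)=2/(2+\ln\tau)$. Suppose $2\le\ln\tau\le m$. The least minimiser is at most $1+\log_2\tau$, and the choice $b=\lfloor\frac12\log_2\tau\rfloor$ then shows that $\Psi(\tau)\asymp\sqrt m\,(\ln\tau)^{-3/2}$. With $\tau=n/m$, the minimax squared error has order $\min\{1,m^{2/3}(\ln\tau)^{-2}\}$. The bound for $b=1$ has $(\ln\tau)^{-4/3}$ in place of $(\ln\tau)^{-2}$.

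The last example shows why the controllers above use growing holding times. Consider

$$\dot x_1=-x_1+\sqrt{1+u^2}+u,\qquad \dot x_2=-2x_2+2u,\qquad y=x_1-x_2, \tag{16}$$

with $u\in\mathbb R$. This system is globally exponentially stable for each constant input. Its steady-state map $Q(u)=\sqrt{1+u^2}$ has minimiser zero. Finite-difference stochastic approximation applies $\theta_j+c_j$ and then $\theta_j-c_j$, each for $T$ seconds. From the resulting output samples $y_j^\pm$ it forms

$$\theta_{j+1}=\theta_j-a_j\frac{y_j^+-y_j^-}{2c_j}.$$

**Proposition 14.** *Suppose the measurements of (16) are noise-free. Let the positive gains satisfy $c_j\to0$, $c_{j+1}/c_j\to1$, $a_j/c_j\to0$ and $\sum_ja_j=\infty$. Then, for every $T>0$ and all initial conditions,*

$$\theta_j\to1/\sinh T\ne0.$$

**Proof.** The state $x_i$ is a unit-gain lag with sampled pole $p_i=\mathrm e^{-iT}$. It is driven by $f_i(u)$, where $f_1(u)=Q(u)+u$ and $f_2(u)=u$. Both functions have bounded first and second derivatives. Let $2c_jD_{i,j}$ be the difference between the two samples of $x_i$ in iteration $j$, and put $f_{i,j}^\pm:=f_i(\theta_j\pm c_j)$. The sampled dynamics give

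$$2c_jD_{i,j}=2c_{j-1}p_i^2D_{i,j-1}+(1-p_i)^2(f_{i,j}^+-f_{i,j}^-)+p_i(1-p_i)(f_{i,j-1}^--f_{i,j}^-).$$

Since $\theta_j-\theta_{j-1}=-a_{j-1}(D_{1,j-1}-D_{2,j-1})$, division by $2c_j$ yields

$$D_{i,j}=p_i^2D_{i,j-1}+(1-p_i)^2f_i'(\theta_j)+o(1)\bigl(1+|D_{1,j-1}|+|D_{2,j-1}|\bigr).$$

As $p_i<1$ and $f_i'$ is bounded, the $D_{i,j}$ are bounded. Hence $\theta_{j+1}-\theta_j\to0$, and the same recursion gives

$$D_{i,j}-\frac{1-p_i}{1+p_i}f_i'(\theta_j)\to0.$$

The two ratios are $\tanh(T/2)$ and $\tanh T=(1+1/\cosh T)\tanh(T/2)$. Therefore

$$\theta_{j+1}=\theta_j-a_j\tanh(T/2)\Bigl(Q'(\theta_j)-\frac1{\cosh T}+o(1)\Bigr).$$

The function $Q'-1/\cosh T$ is bounded, strictly increasing and zero at $1/\sinh T$. Outside any neighbourhood of this point, the iterates eventually move towards it by at least a fixed multiple of $a_j$. Since $a_j\to0$ and $\sum_ja_j=\infty$, they converge to it. □

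With $a_j=1/(j+1)$ and $c_j=(j+1)^{-1/6}$, this example satisfies the hypotheses of Khong et al. (2015, Thm. 12), but its conclusion fails for every $T$. The proof there passes from the vanishing of individual transient terms to the vanishing of their sums over growing windows, which does not follow. For steady-state maps satisfying Assumption 2(i), Theorem 7 and Remark 4 supply the intended convergence with probability one.

## 8. Conclusions

For smooth strongly convex steady-state maps and envelopes satisfying Assumption 2(ii), the single function $\Psi$ determines the minimax error and loss of sampled-data extremum seeking, up to constants uniform in the horizon, the dimension and the envelope. Among power laws, $\tau^{-1/2}$ is the slowest decay that preserves the static rates. An unknown exponent carries a further polynomial cost in loss, which has been determined up to logarithmic factors.

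The lower bounds are worst-case statements. The plants realising them depend on the horizon and the controller, and their state dimension is not bounded in advance. The sharp dependence on $M/\mu$, on the time constant of an exponentially settling plant, and on a known bound for the state dimension is not determined here.
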